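# NEWTON COMPLEXITY OF HYPERBOLIC AND OTHER PENALTY METHODS FOR MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask which smooth penalties allow a constrained multiobjective problem to be solved in polynomially many damped Newton steps, that is, steps with exact Hessians and length at most 1. The penalties are increasing and convex, with positive, nondecreasing curvature on the feasible side.

We construct convex quadratic biobjective problems on which the logarithm is necessary. Every short, strictly feasible run that penalizes all constraints alike must use a penalty whose derivative is that of the logarithm, up to a polynomial factor, over an exponentially long range. This holds even if the penalty, the objective weights and the step length are chosen afresh at each step. For a kernel with tail index $\alpha$, we deduce that polynomially many strictly feasible steps suffice on regular convex quadratic problems if and only if $\alpha=1$.

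The hyperbolic kernel has $\alpha=2$. For the hyperbolic augmented Lagrangian of Tougma, Kaboré and Somé with penalty parameter at least 1, we prove an exponential lower bound in two variables for all descending damped Newton runs, feasible or not. We also allow individual, data-dependent multipliers in the hyperbolic terms. On a problem with $q$ objectives, strictly feasible runs confined to level sets need $q/6$ different multiplier vectors, or exponentially many steps, to reach all ends of the Pareto front. Updating the multipliers at every step gives a polynomial bound.

2020 *Mathematics Subject Classification.* 90C29, 90C60, 90C51, 49M15.

*Key words and phrases.* multiobjective Newton method, hyperbolic penalty, augmented Lagrangian, lower complexity bound, Pareto front.

## 1. INTRODUCTION

A multiobjective problem usually has a whole front of optimal compromises. Approximating that front requires many runs of an algorithm, so the cost of each run matters.

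Without constraints, the Newton method of Fliege, Graña Drummond and Svaiter [9] decreases all objectives together and needs no weights fixed in advance. Constraints can be handled by adding the same penalty term to every objective, as in the barrier method of [10] and the augmented Lagrangian method of [4]. Many scalar penalties are available, and they share one asymptotic convergence theory [3].

In 2001, Xavier [17] introduced the hyperbolic penalty, which is smooth and finite everywhere. Mallma Ramirez [11] studied a multiplier method built on it. In 2024, Tougma, Kaboré and Somé [15] brought this penalty to multiobjective problems and solved the subproblems by quasi-Newton methods. Their analysis concerns limit points and finite termination of the inner loop. It does not address how many steps are needed, or whether the choice of penalty affects that number.

For the logarithmic barrier, polynomial bounds follow from self-concordance [14], and Fliege [8] applied interior-point methods to scalarized multiobjective problems. For inverse barriers in linear programming, den Hertog, Roos and Terlaky [7] obtained upper bounds that are not polynomial. Such bounds do not show that a better parameter rule is impossible. The exponential lower bounds of [1, 2, 18] concern strong polynomiality and apply to methods that stay near a central path. Recently, Dai, Diao, Liu and Zhang [5] obtained a polynomial smoothing Newton method for symmetric cone programs. There the hyperbola smooths the complementarity conditions and is derived from a logarithmic barrier.

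Here we prove lower bounds for damped primal Newton steps without fixing a parameter rule, a line search or a neighborhood of a path. For the penalties of Definition 3.1, the contributions are as follows:

- **Necessity of the logarithm.** On an explicit family of problems, a short run with a common penalty and controlled infeasibility must use an essentially logarithmic penalty, even if it may pick a new function at every step (Theorem 4.3).
- **A characterization of kernels.** Among kernels that have a tail index, exactly those of index 1 admit strictly feasible runs of polynomial length on all regular convex quadratic problems (Theorem 5.3).
- **An exponential bound for the function of [15].** It holds for all descending runs with penalty parameter at least 1, without any feasibility requirement (Theorem 4.5).
- **The role of multipliers.** For strictly feasible runs confined to level sets, no short list of multiplier vectors serves a whole Pareto front, even if it is chosen with full knowledge of the problem (Theorem 4.6). One update per step is enough (Proposition 5.4).

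To our knowledge, these lower bounds are new. They rest on the familiar fact that a tangent step near a curved boundary must be short. The constructions prevent every choice of parameters from avoiding that situation.

Section 2 collects definitions and known facts. Section 3 describes the class of methods, and Section 4 proves the lower bounds. Section 5 gives a polynomial algorithm and completes the characterization. Section 6 concludes.

## 2. PRELIMINARIES

We study the problem

$$\min\ F(x)=(f_1(x),\dots,f_q(x))\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,p,\tag{2.1}$$

where all $f_j$ and $g_i$ are convex quadratic functions on $\mathbb R^n$. The feasible set $\mathcal X$ is assumed to be nonempty and to contain no line. A point is *strictly feasible* if $g_i(x)<0$ for all $i$.

Vector inequalities are componentwise, and $e=(1,\dots,1)$. A *weight* is a vector $w\ge0$ with $\sum_jw_j=1$. We write $f_w=\sum_jw_jf_j$.

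**Definition 2.1.** A point $x\in\mathcal X$ is an *$\varepsilon$-Pareto point* if no $y\in\mathcal X$ satisfies $F(y)<F(x)-\varepsilon e$. For $\varepsilon=0$ it is a *weak Pareto point*.

By convexity, the weak Pareto points are exactly the minimizers of the functions $f_w$ on $\mathcal X$ [12]. A feasible $x$ with $f_w(x)\le\inf_{\mathcal X}f_w+\varepsilon$ for some weight $w$ is an $\varepsilon$-Pareto point.

Let $B=-\sum_i\log(-g_i)$. Put $\|d\|_x=(d^\top\nabla^2B(x)d)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. The function $B$ is self-concordant, which gives the following estimates.

**Lemma 2.2** ([13, Section 4.1], [14]). *Let $x$ be strictly feasible and $\ell=\|d\|_x<1$. Then $x+d$ is strictly feasible, and*

$$B(x+d)\le B(x)+\nabla B(x)^\top d-\ell-\log(1-\ell),$$

$$\|\nabla B(x+d)-\nabla B(x)-\nabla^2B(x)d\|^*_{x+d}\le \ell^2/(1-\ell)^2 .$$

## 3. PENALTY FUNCTIONS AND NEWTON STEPS FOR MULTIOBJECTIVE OPTIMIZATION PROBLEMS

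### 3.1. Principle

**Definition 3.1.** A *penalty* is a $C^1$ function $\varphi$ on an open interval containing $(-\infty,0)$ such that:

(i) $\varphi$ is $C^2$, except that $\varphi''$ may jump at $0$, where either one-sided value may be used;

(ii) $\varphi'>0$ and $\varphi''>0$;

(iii) $\varphi''$ is nondecreasing on $(-\infty,0)$.

Given penalties $\varphi_1,\dots,\varphi_p$, set

$$\mathcal L(x)=F(x)+\Big[\sum_{i=1}^p\varphi_i(g_i(x))\Big]e.\tag{3.1}$$

Each component of $\mathcal L$ has a positive definite Hessian, because $\mathcal X$ contains no line. The *multiobjective Newton direction* [9] is the unique solution of

$$\min_{d}\ \max_j\ \nabla\mathcal L_j(x)^\top d+\tfrac12d^\top\nabla^2\mathcal L_j(x)d.\tag{3.2}$$

By the optimality conditions of (3.2), there is a weight $w$ such that $\mathcal L_w=\sum_jw_j\mathcal L_j$ satisfies

$$\nabla^2\mathcal L_w(x)d=-\nabla\mathcal L_w(x).\tag{3.3}$$

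**Definition 3.2.** A *kernel* is a $C^2$ penalty $\theta$ whose domain contains $0$. It generates the penalties $\tau\mu\,\theta(r/\mu)$ with $\tau,\mu>0$. Put

$$\iota(\rho)=\rho\,\theta''(-\rho)/\theta'(-\rho),\qquad\rho>0 .$$

The *tail index* of $\theta$ is $\alpha=\lim_{\rho\to\infty}\iota(\rho)\in[0,\infty]$, when this limit exists.

The hyperbolic kernel is $\theta_H(r)=r+\sqrt{r^2+1}$. With $z=\rho/\sqrt{1+\rho^2}$, we have $\theta_H'(-\rho)=1-z$ and $\iota(\rho)=z(1+z)$. So $\iota$ increases from $0$ to $\alpha=2$. It follows that $\rho^2\theta_H'(-\rho)$ is increasing, with limit $1/2$. Since $\theta_H'(-1)>1/4$,

$$\tfrac14\min\{1,\rho^{-2}\}<\theta_H'(-\rho)\le\min\{1,\tfrac12\rho^{-2}\}.\tag{3.4}$$

The hyperbolic augmented Lagrangian of [15] is (3.1) with

$$\varphi_i(r)=\tau\big(r+\sqrt{r^2+\mu^2}\big)+\tfrac12\delta_i\max\{0,r\}^2,\qquad\delta_i\ge0.\tag{3.5}$$

Its multipliers $\delta_i$ act only on violated constraints.

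### 3.2. Algorithm

Our lower bounds concern the following scheme.

> **Algorithm 1: General damped Newton penalty scheme.**
>
> **Data:** $x^0\in\mathbb R^n$.
>
> **for** $k=0,\dots,N-1$ **do**
>
> 1. Choose penalties $\varphi_{i,k}$ defined at $g_i(x^k)$, and form $\mathcal L^k$ by (3.1).
> 2. Choose a weight $w^k$ and solve (3.3) at $x^k$ for $d^k$.
> 3. Choose $t_k\in[0,1]$ and set $x^{k+1}=x^k+t_kd^k$.

We call $x^0,\dots,x^N$ a *run* of length $N$. All choices may depend on the data, on earlier iterates, and even on the solution.

The scheme contains the multiobjective Newton method with backtracking, and weighted-sum methods with fixed or changing weights. It allows any division into outer and inner iterations, any inner tolerance, and parameters that move up or down.

## 4. COMPLEXITY ANALYSIS

Theorem 4.3 and Corollary 4.4 use two assumptions.

**Assumption 1.** For each $k$, the penalties $\varphi_{1,k},\dots,\varphi_{p,k}$ agree on $(-\infty,0)$ with one function $\varphi_k$.

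**Assumption 2.** Every iterate satisfies $g_i(x^k)\le1$ for all $i$. Moreover, $\varphi_{i,k}'(0)\ge1$ whenever $k<N$ and $g_i(x^k)\ge0$.

Every strictly feasible run satisfies Assumption 2.

All our examples have the same form. The variables are $u\in\mathbb R$, $v\in\mathbb R^m$ and possibly a further vector $z$. There are $m$ *walls*

$$g_i=a_iu^2+Q_i(z)-v_i\le0,\qquad a_i>0,$$

and possibly some *bounds* $b(u^2-1)\le0$ with $b>0$. For the weight in use,

$$f_w=\gamma\Big[(u-\omega)^2+\sum_{i}\frac{c_iv_i}{a_i}\Big]+Q_0(z).\tag{4.1}$$

Here all $Q_i$ are convex quadratic, and

$$\gamma>0,\qquad0\le\omega\le2,\qquad c_i>0,\qquad C:=\sum_ic_i\le1 .$$

For wall $i$, define its normalized slack and its force by

$$s_i=-g_i/a_i,\qquad y_i(s)=a_i\varphi_i'(-a_is)/\gamma .$$

The total force of the bounds is $D=\gamma^{-1}\sum_b b\,\varphi_b'(b(u^2-1))$, where $\varphi_b$ is the penalty of the bound with coefficient $b$.

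The next proposition shows that $|u|$ can grow appreciably only if no force is too large, and that a wall whose force is too small is then violated. A superscript $+$ denotes values after the step.

**Proposition 4.1.** *Let $0<\eta\le1$. Suppose that a step of Algorithm 1 satisfies $|u|\le1/2$ and $|u^+|\ge|u|+\eta$. Then:*

*(a) $\omega\ge\eta$, $\ D|u^+|\le2$, and $y_i(s_i)\le2/\eta$ for every wall;*

*(b) if a wall has $s_i>0$ and $y_i(\eta^2/4)\le c_i\eta/24$, then $s_i^+<-\max\{s_i,\eta^2/2\}$.*

*Proof.* Let $\xi$ and $\zeta$ be the $u$- and $z$-components of $d$, and put $\sigma_i=\nabla s_i^\top d$. Then $(\xi,\zeta,\sigma)$ are linear coordinates for $d$.

Write $y_i=y_i(s_i)$, $h_i=-y_i'(s_i)>0$ and $Y=\sum_iy_i$. Put

$$G=2u^2\gamma^{-1}\sum_bb^2\varphi_b''(b(u^2-1))\ge0,\qquad H=1+Y+D+G.$$

Since $v_i/a_i=s_i+u^2+Q_i(z)/a_i$, the quadratic model of $\mathcal L_w/\gamma$ equals

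$$2\big[(1+C+D)u-\omega\big]\xi+H\xi^2+\sum_i\Big[(c_i-y_i)\sigma_i+\tfrac12h_i\sigma_i^2\Big]$$

plus a function of $\zeta$ alone. Hence

$$\xi=\frac{\omega-(1+C+D)u}{H},\qquad\sigma_i=\frac{y_i-c_i}{h_i}.\tag{4.2}$$

(a) We have $u+\xi=[\omega+(Y+G-C)u]/H$ and $|Y+G-C|\le H-D$. As $u^+=(1-t)u+t(u+\xi)$, it follows that

$$|u^+|-|u|\le t\,(\omega-D|u|)/H .$$

The left side is positive and $t\le1$, so

$$H(|u^+|-|u|)+D|u|\le\omega\le2 .$$

The three claims follow from $H\ge1$, $H\ge D$ and $H\ge y_i$, respectively.

(b) By (4.2), $|\xi|\le(3+D/2)/(1+D)\le3$. Since $t|\xi|\ge\eta$, we get $t\ge\eta/3$. Drop the index $i$. Expanding the slack and using the convexity of $Q_i$ gives

$$s^+\le s+t\sigma-t^2\xi^2\le s+t\sigma-\eta^2.\tag{4.3}$$

By Definition 3.1, $y(\cdot)$ is positive, decreasing and convex on $(0,\infty)$. Put $S=\eta^2/2$. There are two cases.

*Case $s\ge S$.* Here $y(s)\le y(s/2)\le c\eta/24\le c/2$. Convexity gives

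$$hs/2\le y(s/2)-y(s)<c\eta/24.$$

Thus $\sigma<-6s/\eta$ and $t\sigma<-2s$. By (4.3), $s^+<-s$.

*Case $0<s<S$.* Convexity gives $c>y(S)\ge y(s)-h(S-s)$, that is, $\sigma<S-s$. Hence $s+t\sigma<S$. By (4.3), $s^+<-\eta^2/2$. $\square$

**Lemma 4.2.** *Suppose that a run has $|u^0|\le1/8$ and $|u^N|\ge3/8$. Put $\eta=1/(4N)$. Then one of its steps satisfies*

$$|u|\le1/2,\qquad|u^+|\ge|u|+\eta,\qquad|u^+|\ge1/8 .$$

*At this step, which we call a long step, $D\le16$.*

*Proof.* Stop the run when $|u^k|$ first reaches $3/8$. The quantity $\max\{|u^k|,1/8\}$ has grown by at least $1/4$ in at most $N$ steps. Take a step at which it grows by at least $\eta$. The bound on $D$ follows from Proposition 4.1(a). $\square$

For an integer $L\ge1$, consider the biobjective problem

$$
\begin{aligned}
\min\ &\big((u-1)^2+V,\ (u-2)^2+V\big),\qquad V=\frac1{L+1}\sum_{i=0}^L2^{-i}v_i,\\
\text{s.t. }&2^iu^2-v_i\le0,\qquad2^i(u^2-1)\le0,\qquad i=0,\dots,L.
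\end{aligned}\tag{4.4}
$$

Its encoding length is polynomial in $L$. It has the form (4.1) with $\gamma=1$, $\omega=w_1+2w_2$ and $c_i=1/(L+1)$. Its weak Pareto points are given by $1/2\le u\le1$ and $v_i=2^iu^2$.

On the feasible set, $f_j\ge(u-j)^2+u^2$. So a feasible point with $u<3/8$ is worse by at least $1/32$, in both objectives, than the Pareto point with $u=1/2$. The condition $u\ge3/8$ is therefore necessary for being a $2^{-6}$-Pareto point. It is also necessary for lying within distance $1/8$ of the weak Pareto set.

**Theorem 4.3 (Necessity of the logarithm).** *Let a run of length $N$ on (4.4) satisfy Assumptions 1 and 2, with $|u^0|\le1/8$ and $u^N\ge3/8$. Then, for some $k$,*

$$\frac{2^{-14}}{(L+1)N^3}\cdot\frac1\rho\ \le\ \varphi_k'(-\rho)\ \le\ \frac{32}{\rho}\qquad\text{for all }\ 1\le\rho\le\frac{2^L}{64N^2}.\tag{4.5}$$

*Proof.* Let step $k$ be a long step, with $\eta=1/(4N)$. Fix $\rho$ with $1\le\rho\le2^L\eta^2/4$.

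Let $b$ be the largest power of two with $b\le\rho$. It is the coefficient of one of the bounds. Since $\varphi_k'$ is increasing,

$$\rho\,\varphi_k'(-\rho)\le2b\,\varphi_k'(-b)\le2b\,\varphi_k'(b(u^2-1))\le2D\le32 .$$

Next let $a$ be the smallest power of two with $a\ge4\rho/\eta^2$. Then $4/\eta^2\le a\le2^L$ and $a<8\rho/\eta^2$. Consider the wall with coefficient $a$.

Its slack $s$ is positive. Otherwise Assumption 2 would give $y(s)\ge a>2/\eta$, contrary to Proposition 4.1(a). Assumption 2 also gives $s^+\ge-1/a>-\eta^2/2$. By Proposition 4.1(b), we must have $y(\eta^2/4)>\eta/(24(L+1))$. Therefore

$$\varphi_k'(-\rho)\ge\varphi_k'(-a\eta^2/4)=\frac{y(\eta^2/4)}{a}>\frac{\eta^3}{192(L+1)\rho}.$$

Since $192\cdot4^3<2^{14}$, this proves (4.5). $\square$

Problem (4.4) does not depend on the penalty, so the same family defeats all kernels of index different from 1.

**Corollary 4.4.** *Let $\theta$ be a kernel with tail index $\alpha\ne1$. There are constants $c,c'>0$, depending only on $\theta$, with the following property. Every run as in Theorem 4.3 with $\varphi_k(r)=\tau_k\mu_k\theta(r/\mu_k)$, for arbitrary $\tau_k,\mu_k>0$, has length $N\ge c\,2^{c'L}$.*

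*Proof.* Let $E(\rho)=\rho\,\theta'(-\rho)$. Then $d\log E/d\log\rho=1-\iota(\rho)$. Moreover, $\iota$ tends to $0$ at $0$ and to $\alpha\neq1$ at infinity. Choose $T\ge1$ and $\kappa\in(0,1/2]$ such that $|1-\iota|\ge\kappa$ on $(0,1/T]$ and on $[T,\infty)$. On each of these intervals, $1-\iota$ has constant sign.

Put $X=2^L/(64N^2)$. By (4.5), the values of $E$ on $[1/\mu_k,X/\mu_k]$ differ by a factor of at most $2^{19}(L+1)N^3$.

If $X>T^2$, removing $(1/T,T)$ from this interval leaves at most two pieces. In one of them the ratio of the endpoints is at least $\sqrt X/T$. Hence

$$\Big(\frac{2^{L/2}}{8NT}\Big)^{\kappa}\le2^{19}(L+1)N^3 .$$

This inequality is trivial if $X\le T^2$. It gives the claim with $c'=\kappa/8$. $\square$

The same conclusion holds for the inverse barriers $\varphi_k(r)=\tau_k(-r)^{-\beta}$ with fixed $\beta>0$, because $\rho\varphi_k'(-\rho)$ is then proportional to $\rho^{-\beta}$.

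For the function (3.5), Assumption 2 can be replaced by descent, and two variables are enough. For an integer $a\ge1$, consider

$$\min\ \Big((u-1)^2+\frac va,\ (u-2)^2+\frac va\Big)\quad\text{s.t.}\quad au^2-v\le0,\quad64(u^2-1)\le0.\tag{4.6}$$

The condition $u\ge3/8$ has the same meaning as for (4.4).

**Theorem 4.5 (Hyperbolic augmented Lagrangian).** *Consider a run on (4.6) with penalties (3.5), for arbitrary $\tau_k\ge1$, $\mu_k>0$ and $\delta_{i,k}\ge0$. Suppose that at each step at least one component of $\mathcal L^k$ does not increase. If $|u^0|\le1/8$ and $u^N\ge3/8$, then*

$$N>a^{1/5}/64 .$$

*Proof.* Suppose that $a\ge2^{30}N^5=2^{20}\eta^{-5}$, where $\eta=1/(4N)$. Take a long step, with parameters $\tau$ and $\mu$.

From $D\le16$ we get $\tau\,\theta_H'(-64/\mu)\le1/4$. As $\tau\ge1$, the lower bound in (3.4) gives first $64/\mu>1$ and then $\tau\mu^2\le2^{12}$. The upper bound in (3.4) now gives

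$$y(s)\le\frac{2^{11}}{as^2}\quad(s>0),\qquad\text{so}\qquad y(\eta^2/4)\le\frac{2^{15}}{a\eta^4}\le\frac{\eta}{32}.$$

The current slack $s$ is positive, since otherwise $y(s)\ge a\tau>2/\eta$. By Proposition 4.1(b),

$$s^+<-\max\{s,\eta^2/2\}.$$

We now estimate the change in $\mathcal L_j$, using $f_j=(u-j)^2+u^2+s$.

- The term $(u-j)^2+u^2$ is nonnegative, and it is below $7$ before the step. It decreases by less than $7$.
- The term $s$ decreases by at most $2|s^+|$.
- The penalty of the bound increases, because $|u^+|>|u|$.
- The penalty of the wall increases by at least $\varphi_1'(0)\,a|s^+|\ge a|s^+|$.

Both components therefore increase by at least $(a-2)\eta^2/2-7>0$. This is a contradiction. $\square$

The bound is exponential in the encoding length $O(\log a)$. It applies to the method of [15] with exact Hessians and Armijo backtracking from the unit step, whatever the initial smoothing parameter, update factors and tolerances. Any other fixed lower bound $\tau_{\min}>0$ on $\tau_k$ is handled by multiplying the objectives by $\tau_{\min}$.

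One may try to avoid these examples by giving each constraint its own parameters. Consider

$$\varphi_{i,k}(r)=\tau_k\lambda_i\big(r+\sqrt{r^2+\mu_k^2\nu_i^2}\big),\tag{4.7}$$

and call $(\lambda,\nu)\in\mathbb R^{2p}_{++}$ the *multiplier vector*. This form includes every rescaling of the constraints. It allows multipliers outside the hyperbola ($\nu_i=1$) and inside it ($\nu_i=1/\lambda_i$, as in [11]).

Different parts of a Pareto front can require incompatible multiplier vectors. Let $A\ge2$ and $q\geq2$ be integers, and put $a_{ij}=A^{ij}$ and $M=A^{3q}$. Consider the problem with $q$ objectives and three constraints

$$
\begin{aligned}
f_j&=(u_j-1)^2+M\sum_{h\ne j}u_h^2+\frac13\sum_{i=1}^3\frac{v_i}{a_{ij}},&&j=1,\dots,q,\\
g_i&=\sum_{j=1}^qa_{ij}u_j^2-v_i\le0,&&i=1,2,3.
\end{aligned}\tag{4.8}
$$

The unique feasible minimizer of $f_j$ is Pareto optimal and has $u_j=1/2$. We call it the $j$-th *end* of the front. A feasible point that minimizes $f_j$ to within $2^{-6}$ has $u_j\ge3/8$.

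**Theorem 4.6 (Multipliers).** *Fix $R\ge1$ and a list of $K$ multiplier vectors, which may depend on all the data of (4.8). Suppose that for every $j$ there is a strictly feasible run of length at most $N$ such that:*

*(i) it starts with $|u_j|\le1/8$ and ends with $u_j\ge3/8$;*

*(ii) $f_j\le R$ at all its iterates;*

*(iii) each step uses penalties (4.7), with a vector from the list and arbitrary $\tau_k,\mu_k>0$.*

*Then*

$$K\ge q/6\qquad\text{or}\qquad N^{14}\ge A/(2^{62}R^4).$$

*Proof.* Fix $j$. Take $u=u_j$, and let $z$ consist of the other $u_h$. For any weight $w$, the function $f_w$ has the form (4.1) with

$$\gamma=w_j+(1-w_j)M,\qquad\omega=\frac{w_j}{\gamma},\qquad c_i=\frac1{3\gamma}\sum_hw_h\frac{a_{ij}}{a_{ih}}\in\Big[\frac\omega3,\frac13\Big].$$

Take a long step of the $j$-th run, with $\eta=1/(4N)$. Proposition 4.1(a) gives $c_i\ge\eta/3$. Since the run is strictly feasible, part (b) gives $y_i(\eta^2/4)>\eta^2/72$. Condition (ii) gives $s_i\le v_i/a_{ij}\le3R$, so $y_i(3R)\le2/\eta$ by part (a).

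For hyperbolic penalties, $s^2y_i(s)$ is increasing. Hence

$$\eta^6/1152\le y_i(1)\le18R^2/\eta,\qquad i=1,2,3.\tag{4.9}$$

On the other hand,

$$y_i(1)=\gamma^{-1}\tau\lambda_ia_{ij}\,\theta_H'(-\rho_i),\qquad\rho_i=a_{ij}/(\mu\nu_i).$$

There are indices $i<i'$ for which $\rho_i$ and $\rho_{i'}$ are both at most $1$, or both at least $1$. Put $\Gamma=2^{31}R^2N^7$, which exceeds $4\cdot18\cdot1152\,R^2\eta^{-7}$. By (3.4) and (4.9), one of the numbers

$$\frac{\lambda_i}{\lambda_{i'}}A^{-(i'-i)j},\qquad\frac{\lambda_i\nu_i^2}{\lambda_{i'}\nu_{i'}^2}A^{(i'-i)j}\tag{4.10}$$

lies in $[1/\Gamma,\Gamma]$.

For a fixed multiplier vector, (4.10) defines six geometric progressions in $j$, each with ratio at least $A$ or at most $1/A$. If $A>\Gamma^2$, each progression meets $[1/\Gamma,\Gamma]$ at most once, so $q\le6K$. Otherwise $A\le\Gamma^2=2^{62}R^4N^{14}$. $\square$

For example, let $A=2^q$ and $R\le2^{q/8}$. The encoding length is polynomial in $q$, but fewer than $q/6$ multiplier vectors force $N\ge2^{q/28-5}$.

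## 5. A PRACTICAL ALGORITHM

### 5.1. A polynomial algorithm without fixed weights

We measure the size of a problem as follows.

**Definition 5.1.** Let $\Lambda\ge2$. Problem (2.1) with starting point $x^0$ is *$\Lambda$-regular* if, for all $i$ and all $x\in\mathcal X$,

$$g_i(x^0)\le-1/\Lambda,\qquad-g_i(x)\le\Lambda\big(f_1(x)-f_1(x^0)+\Lambda\big).$$

Every problem with a bounded feasible set and a strictly feasible $x^0$ is regular for some $\Lambda$. Problem (4.4), started at $u=0$, $v_i=2^i$, is regular with $\Lambda=(L+1)2^{L+2}$.

The next algorithm adapts the classical long-step barrier method [14] to the direction (3.2). Its step length and descent estimate follow the proximal Newton method of Tran-Dinh, Kyrillidis and Cevher [16].

> **Algorithm 2: Multiobjective Newton method with a logarithmic penalty.**
>
> **Data:** $x=x^0$, $\gamma=\Lambda$, $\varepsilon\in(0,1]$.
>
> **repeat**
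>
> 1. Compute the direction $d$ of (3.2) for $\mathcal L=F+\gamma Be$, and set $\ell=\|d\|_x$.
> 2. If $\ell>1/4$, set $x\leftarrow x+d/(1+\ell)$.
> 3. If $\ell\le1/4$, set $x\leftarrow x+d$. Then stop if $2p\gamma\le\varepsilon$, and otherwise set $\gamma\leftarrow\gamma/2$.

**Proposition 5.2.** *On a $\Lambda$-regular problem, Algorithm 2 produces a strictly feasible run of length $O(p\log(p\Lambda/\varepsilon))$. Its last point $\hat x$ satisfies $f_w(\hat x)<\inf_{\mathcal X}f_w+\varepsilon$ for some weight $w$, and is therefore an $\varepsilon$-Pareto point.*

*Proof.* **Damped steps.** Let

$$h(d)=\max_j\,[f_j(x+d)-f_j(x)]+\gamma\nabla B(x)^\top d .$$

This function is convex, with $h(0)=0$. Since the $f_j$ are quadratic, the direction $d$ minimizes $h+\frac\gamma2\|\cdot\|_x^2$. Thus $-\gamma\nabla^2B(x)d\in\partial h(d)$, which gives $h(d)\le-\gamma\ell^2$.

For $t=1/(1+\ell)$, Lemma 2.2 yields, for every $j$,

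$$\mathcal L_j(x+td)-\mathcal L_j(x)\le t\,h(d)-\gamma\big(t\ell+\log(1-t\ell)\big)\le-\gamma\big(\ell-\log(1+\ell)\big).$$

Each execution of line 2 therefore decreases every $\mathcal L_j$ by more than $\gamma/40$.

**Full steps.** Let $\hat x=x+d$ be produced by line 3, and let $w$ be as in (3.3). Then

$$\nabla f_w(\hat x)+\gamma\nabla B(x)+\gamma\nabla^2B(x)d=0.$$

By Lemma 2.2, $\|\nabla f_w(\hat x)/\gamma+\nabla B(\hat x)\|_{\hat x}^*\le1/9$.

For $y\in\mathcal X$, put $z=y-\hat x$ and

$$\pi_i=\frac{g_i(y)}{g_i(\hat x)}\ge0,\qquad\beta_i=\frac{\nabla g_i(\hat x)^\top z}{-g_i(\hat x)},\qquad\kappa_i=\frac{z^\top\nabla^2g_i\,z}{-g_i(\hat x)}\ge0 .$$

Then $\beta_i=1-\pi_i-\kappa_i/2$ and $\nabla B(\hat x)^\top z=\sum_i\beta_i$. Moreover,

$$\|z\|_{\hat x}=\Big(\sum_i(\beta_i^2+\kappa_i)\Big)^{1/2}\le\sum_i\big(|\beta_i|+\sqrt{\kappa_i}\big)\le\sum_i\Big(\frac32+\pi_i+\kappa_i\Big).$$

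Convexity of $f_w$ now gives

$$\frac{f_w(y)-f_w(\hat x)}{\gamma}\ge-\sum_i\beta_i-\frac19\|z\|_{\hat x}\ge\sum_i\Big(\frac89\pi_i-\frac76\Big).\tag{5.1}$$

In particular, $f_w(\hat x)\le\inf_{\mathcal X}f_w+\frac76p\gamma$. This proves the claim about the last point.

**Counting.** For strictly feasible $y$,

$$B(y)-B(\hat x)=-\sum_i\log\pi_i\ge\sum_i(1-\pi_i).$$

By (5.1), the function $f_w+\frac\gamma2B$ can therefore fall by at most $\frac23p\gamma$ below its value at $\hat x$. So line 2 is executed fewer than $54p$ times with the parameter $\gamma/2$.

For the first parameter $\gamma=\Lambda$, let $y$ be strictly feasible and put $Z=f_1(y)-f_1(x^0)+\Lambda>0$. Regularity and the inequality $\log(Z/(p\Lambda))\le Z/(p\Lambda)-1$ give

$$\mathcal L_1(x^0)-\mathcal L_1(y)\le\Lambda-Z+p\Lambda\log(\Lambda^2Z)\le p\Lambda\log(p\Lambda^3).$$

So line 2 is executed at most $40p\log(p\Lambda^3)$ times with this parameter. Finally, $\gamma$ takes $O(\log(p\Lambda/\varepsilon))$ values, with one full step for each. $\square$

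The logarithm also has no difficulty with (4.8). Put all the weight on $f_j$ and start at $u=0$, $v_i=a_{ij}$. By symmetry, the variables $u_h$ with $h\ne j$ remain zero. In the variables $u_j$ and $v_i/a_{ij}$, the Newton steps are those of one fixed problem, independent of $A$, $q$ and $j$. Each end is thus reached to accuracy $2^{-6}$ with $N$ and $R$ bounded by absolute constants.

### 5.2. Comparative study of kernels

**Theorem 5.3 (Characterization).** *For a kernel $\theta$ with tail index $\alpha$, consider strictly feasible runs that use the penalty $\tau_k\mu_k\theta(r/\mu_k)$ for all constraints. The following are equivalent:*

*(a) $\alpha=1$.*

*(b) On every $\Lambda$-regular problem and for every $\varepsilon\in(0,1]$, some such run with multiobjective Newton directions reaches an $\varepsilon$-Pareto point in $O(p\log(p\Lambda/\varepsilon))$ steps.*

*(c) On every $\Lambda$-regular problem and for every $\varepsilon\in(0,1]$, some such run reaches an $\varepsilon$-Pareto point in a number of steps bounded by a fixed polynomial in $n$, $p$, $q$, $\log\Lambda$ and $\log(1/\varepsilon)$.*

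*Proof.* Clearly (b) implies (c). Corollary 4.4, applied to (4.4) with $\varepsilon=2^{-6}$, shows that (c) implies (a).

Assume (a). Let $x^k$, $\gamma_k$ and $t_k$ be the iterates, parameters and step lengths of Algorithm 2. Choose $\mu_k=\mu$ and $\tau_k=\gamma_k/\theta'(-1/\mu)$. As $\mu\to0$,

$$\varphi_k'(-s)=\gamma_k\exp\Big(-\int_1^s\iota(\rho/\mu)\frac{d\rho}{\rho}\Big)\to\frac{\gamma_k}{s},\qquad\varphi_k''(-s)=\frac{\iota(s/\mu)}{s}\varphi_k'(-s)\to\frac{\gamma_k}{s^2},$$

locally uniformly in $s>0$. These limits are the derivatives of the logarithmic penalty.

The solution of the strongly convex problem (3.2) depends continuously on the gradients and Hessians. Use the same step lengths $t_k$. By induction over the finitely many steps, the new iterates tend to the $x^k$ as $\mu\to0$. For small $\mu$ they are strictly feasible, and the strict inequality of Proposition 5.2 persists at the last one. $\square$

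The value of $\mu$ in this proof depends on the problem and is not given explicitly. Table 1 applies the theorem to several kernels.

**Table 1.** Kernels and their Newton complexity in the sense of Theorem 5.3.

| Kernel | $\theta(r)$ | $\alpha$ | Polynomial |
|---|---|---|---|
| Hyperbolic | $r+\sqrt{r^2+1}$ | $2$ | no |
| Shifted inverse | $1/(1-r)$ | $2$ | no |
| Exponential | $\exp r$ | $\infty$ | no |
| Softplus | $\log(1+\exp r)$ | $\infty$ | no |
| Shifted root | $-\sqrt{1-r}$ | $1/2$ | no |
| Shifted logarithm | $-\log(1-r)$ | $1$ | yes |
| Corrected hyperbolic | $\theta_H(r)-\log(1+\sqrt{r^2+1})$ | $1$ | yes |

Like $\theta_H$, the last kernel is smooth on $\mathbb R$ and has bounded slope. Up to a constant, it equals $\min_z\{2z-\log z-\log(z-r)\}$. It comes from the known device of eliminating a slack variable from a combined penalty and barrier function; see [6].

The hyperbolic terms themselves can be kept if their multipliers are updated at every step.

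**Proposition 5.4.** *Let $z_*=(\sqrt5-1)/2$. In Algorithm 2, compute $d$ from the penalties (4.7) with $\tau_k=\mu_k=1$ and*

$$\lambda_i=\frac{\gamma}{(1-z_*)\,|g_i(x)|},\qquad\nu_i=\frac{|g_i(x)|}{\sqrt{z_*}}.$$

*Then the iterates are unchanged, so Proposition 5.2 still holds.*

*Proof.* We have $z_*(1+z_*)=1$. For $\rho=\sqrt{z_*}$, this gives $\rho/\sqrt{1+\rho^2}=z_*$. Hence $\theta_H'(-\rho)=1-z_*$ and $\iota(\rho)=1$. Therefore

$$\varphi_i'(g_i(x))=\gamma/|g_i(x)|,\qquad\varphi_i''(g_i(x))=\gamma/g_i(x)^2.$$

Problem (3.2) is thus the same as for the logarithmic penalty. $\square$

## 6. CONCLUSION

Penalties with the same asymptotic convergence theory can differ exponentially in the number of Newton steps they require. For strictly feasible damped Newton runs with a common penalty, logarithmic behavior is necessary for polynomial length on regular convex quadratic problems. For kernels with a tail index, it is also sufficient. The hyperbolic kernel fails this test, and multipliers that act only on violated constraints do not repair it. A logarithmic correction does, and so does a suitable multiplier update at every step.

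The lower bounds concern exact primal Newton directions and step lengths at most 1, and they use curved constraints. They do not cover primal-dual methods, longer steps, or the BFGS directions used in the experiments of [15]. It would be interesting to know whether those directions can be exponentially faster than Newton directions on problem (4.6).
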